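\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}

\title{Inverse modified Hamiltonians from a single loop integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhu, Jin and Tang proved that the inverse modified equation of a Hamiltonian
system under a symplectic integrator is Hamiltonian, so that a Hamiltonian
network trained with such an integrator has a formal network target. We give a
simpler proof in the same generality. The numerical solution, regarded as a
function of the step size, is inserted into Hamilton's equation, and the residual
is integrated around a triangle. The only result quoted is Green's formula. In
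particular, the proof needs neither the symplecticity of the exact flow nor a
comparison of the exact and numerical Jacobians.
\end{abstract}

\section{Introduction}
Hamiltonian networks (HNets) \cite{greydanus} learn the function $H$ in a system
\begin{equation}\label{eq:ham}
\dot y=f(y)=J^{-1}\nabla H(y),\qquad
J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},\qquad y\in\R^{2d}.
\end{equation}
When the data are samples of the time-$h$ flow $\phi_h$, the loss is formed with
a numerical integrator. It vanishes for a vector field whose numerical solution
reproduces $\phi_h$. As a series in $h$, this field defines the inverse modified
equation. An HNet can represent only Hamiltonian fields, so one needs to know
whether this equation is Hamiltonian. The answer involves two standard notions.

\begin{definition}
A smooth map $z$ is symplectic if $z'(y)^TJz'(y)=J$, that is, if
\[
Jz'(y)a\cdot z'(y)b=Ja\cdot b\qquad\text{for all $y$ and all }a,b\in\R^{2d}.
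\]
\end{definition}

\begin{definition}\label{def:int}
An integrator $\Phi_h$ is symplectic if $y\mapsto\Phi_h(g,y)$ is a symplectic map
for every field $g=J^{-1}\nabla K$ with $K$ smooth.
\end{definition}

The main theorem of Zhu, Jin and Tang \cite[Theorem~2]{zjt} gives a positive
answer for every symplectic integrator. As noted in \cite{imde}, the statement
goes back to Chartier, Hairer and Vilmart \cite{chv}; see also \cite{node}. For
the symplectic Euler method and the implicit midpoint rule, the Hamiltonian is a
generating function of $\phi_h$ \cite{david,hu,offen}, but that argument depends
on the form of these two schemes.

The simplest general proof known to us is the one in \cite{zjt}, repeated in
\cite[Appendix~C]{imde}. It adapts the classical induction of backward error
analysis (see \cite{bg,reich,tang} and \cite[Section~IX.3]{hlw}). A theorem on the
order of the inverse modified equation starts the induction. Poincar\'e's theorem
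shows that the exact flow is symplectic. The Jacobian of the flow is then written
as a perturbation of the numerical Jacobian, and expanding the symplecticity
relation gives a symmetry condition on the next coefficient. Finally, the
Integrability Lemma converts this condition into a Hamiltonian.

We keep the induction on the coefficients and replace these steps by the
evaluation of \textbf{one loop integral}. The point is to measure the residual
that the numerical solution leaves in \eqref{eq:ham}, instead of its distance from
the flow. The residual contains the next coefficient as its leading term, and it
is formed from $H$ and the numerical map alone. No geometric property of the flow
is therefore required.

The ingredients are classical. Treating the step size of a symplectic integrator
as a time variable is the viewpoint of McLachlan and Atela \cite{ma}. The loop
computation is a differentiated form of the one behind the Poincar\'e--Cartan
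integral invariant \cite[\S44]{arnold}, and loop integrals are used to test
numerical symplecticity in \cite{bb}. Triangles yield a potential just as in
Morera's theorem. Our contribution is only their combination into a simpler proof.

Section~\ref{sec:main} fixes the setting and contains the whole proof.
Section~\ref{sec:ex}, on which the proof does not depend, treats the two model
problems of \cite{zjt}. The last section compares the two arguments.

\section{Inverse modified equations and their Hamiltonians}\label{sec:main}

\subsection{Inverse modified equation}
The setting is that of \cite{zjt}. The integrator is consistent and has an
expansion
\begin{equation}\label{eq:method}
\Phi_h(g,y)=y+hg(y)+h^2d_2(g,y)+h^3d_3(g,y)+\cdots,
\end{equation}
whose coefficients are smooth in $y$ and in any parameter on which $g$ depends
smoothly. Identities involving $h$ are identities of formal power series with
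smooth coefficients. Derivatives and integrals are taken term by term, and
$O(h^k)$ stands for a series divisible by $h^k$.

The inverse modified equation of \eqref{eq:ham} is $\dot y=f_h(y)$, where
\[
f_h=f_1+hf_2+h^2f_3+\cdots,\qquad \Phi_h(f_h,y)=\phi_h(y).
\]
The coefficient $f_n$ first enters $\Phi_h(f_h,y)$ as $h^nf_n$, through the term
$hg$ of \eqref{eq:method}. The definition is therefore the recursion
\begin{equation}\label{eq:rec}
\Phi_h\Big(\sum_{j<n}h^{j-1}f_j,\;y\Big)=\phi_h(y)-h^nf_n(y)+O(h^{n+1}),
\qquad n\ge1,
\end{equation}
where the empty sum is the zero field.

\begin{example}
For the explicit Euler method $\Phi_h(g,y)=y+hg(y)$, the left side of
\eqref{eq:rec} is $y$ when $n=1$, so $f_1=f$. It is $y+hf(y)$ when $n=2$, so
$f_2=\frac12f'f$.
\end{example}

If the integrator is symplectic and the fields $f_j$, $j<n$, are Hamiltonian, then
the left side of \eqref{eq:rec} is symplectic. This is Definition~\ref{def:int}
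for the field $\sum_{j<n}\varepsilon^{j-1}f_j$, with $\varepsilon$ then set equal
to $h$.

\subsection{Network target}

\begin{theorem}\label{thm:main}
Let $H$ be smooth and let $\Phi_h$ be a symplectic integrator. Then every
coefficient of the inverse modified equation is Hamiltonian:
\[
f_n=J^{-1}\nabla H_n,\qquad H_n(y)=\int_0^1Jf_n(\tau y)\cdot y\,d\tau,
\qquad n=1,2,\dots
\]
\end{theorem}

\begin{proof}
Let $n\ge1$, assume the claim for all $j<n$, and let $z=z(h,y)$ be the left side
of \eqref{eq:rec}, which is then symplectic. Write $\dot z=\partial_hz$. Since
$J\dot\phi_h=\nabla H(\phi_h)$ and $\nabla H(z)=\nabla H(\phi_h)+O(h^n)$,
differentiating \eqref{eq:rec} in $h$ gives the residual
\begin{equation}\label{eq:res}
\nabla H(z)-J\dot z=nh^{n-1}Jf_n(y)+O(h^n).
\end{equation}

Fix $a,b\in\R^{2d}$ and put $y=sa+tb$, with $(s,t)$ in the triangle
$\Delta=\{s,t\ge0,\ s+t\le1\}$. Integrate \eqref{eq:res} against $dz=dy+O(h)$
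around $\partial\Delta$. The term $\nabla H(z)\cdot dz=d(H(z))$ contributes
nothing, so Green's formula and $J^T=-J$ give
\begin{equation}\label{eq:loop}
\begin{aligned}
nh^{n-1}\oint_{\partial\Delta}Jf_n\cdot dy+O(h^n)
&=-\oint_{\partial\Delta}J\dot z\cdot dz\\
&=-\iint_\Delta\big(J\dot z_s\cdot z_t-J\dot z_t\cdot z_s\big)\,ds\,dt\\
&=-\iint_\Delta\partial_h\big(Jz_s\cdot z_t\big)\,ds\,dt .
\end{aligned}
\end{equation}
As $z$ is symplectic, $Jz_s\cdot z_t=Ja\cdot b$ does not depend on $h$. Hence the
integral of $Jf_n\cdot dy$ along $0\to a\to b\to0$ is zero, which says that
\[
H_n(b)-H_n(a)=\int_{[a,b]}Jf_n\cdot dy=Jf_n(a)\cdot(b-a)+o(|b-a|)
\qquad(b\to a).
\]
Thus $\nabla H_n=Jf_n$.
\end{proof}

Each $H_n$ is smooth because $f_n$ is, and $H_1+hH_2+h^2H_3+\cdots$ is the network
target of \cite{zjt}. If $H$ is given only on a ball, the same proof applies with
the centre of the ball as origin.

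\section{Examples}\label{sec:ex}

\subsection{Pendulum}
The residual also computes the network target, with no expansion of the flow. For
$H(p,q)=\frac12p^2-\cos q$ and $z=(P,Q)$, the left side of \eqref{eq:res} is
\[
R=\big(P-\dot Q,\ \sin Q+\dot P\big).
\]
Take the symplectic Euler method $P=p-hK_q(P,q)$, $Q=q+hK_p(P,q)$. For $n=2$ we
have $K=H$, so $P=p-h\sin q$, $Q=q+hP$ and
\[
R=h\,(\sin q,\ p\cos q)+O(h^2).
\]
By \eqref{eq:res}, $H_2=\frac12p\sin q$. For $n=3$ we have $K=H+hH_2$, so
\[
P=\frac{p-h\sin q}{1+\frac12h^2\cos q},\qquad Q=q+hP+\tfrac12h^2\sin q,
\]
\[
R=h^2\big(p\cos q,\ \sin q\cos q-\tfrac12p^2\sin q\big)+O(h^3).
\]
Thus $H_3=\frac16(p^2\cos q+\sin^2q)$. These terms agree with the truncations
$MH1$ and $MH2$ of \cite{zjt}.

The identity \eqref{eq:loop} holds for non-symplectic integrators too, and then it
displays the obstruction. For the explicit Euler method and $n=2$ we have
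$z=(p-h\sin q,\,q+hp)$ and $Jz_p\cdot z_q=-1-h^2\cos q$. With $a=(1,0)$ and
$b=(0,1)$,
\[
\oint_{\partial\Delta}Jf_2\cdot dy=\iint_\Delta\cos q\,dp\,dq=1-\cos1\ne0,
\]
so $f_2$ is not Hamiltonian.

\subsection{Kepler problem}
The Hamiltonian $H=\frac12|p|^2-1/|q|$ is defined on
$\R^2\times(\R^2\setminus\{0\})$, which is not simply connected. On such a domain
local Hamiltonians do not automatically give a global one. For Runge--Kutta and
partitioned methods one can use explicit tree formulas \cite{chv,hlw,offen}. A
cutoff covers every integrator whose coefficients are built from the field and its
derivatives.

\begin{corollary}
Let $\Phi_h$ be a symplectic integrator for which each $d_j(g,y)$ depends only on
$y$ and on the value and derivatives of $g$ at $y$. If $H$ is smooth on an open
set $U\subseteq\R^{2d}$, then each $f_n$ has a smooth Hamiltonian on all of $U$.
\end{corollary}

\begin{proof}
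Let $\gamma$ be a closed piecewise smooth curve in $U$. Choose
$\chi\in C_c^\infty(U)$ equal to $1$ near $\gamma$, and extend $\chi H$ by zero to
$\R^{2d}$. By \eqref{eq:rec}, the coefficients $f_n$ belonging to $H$ and to
$\chi H$ agree near $\gamma$. Theorem~\ref{thm:main} for $\chi H$ therefore gives
$\oint_\gamma Jf_n\cdot dy=0$. Line integrals of $Jf_n$ in $U$ are thus
independent of the path, and they define a potential on each component of $U$.
\end{proof}

\section{Conclusion}
The inverse modified equation of a symplectic integrator is Hamiltonian because
the residual of a symplectic step in Hamilton's equation has zero circulation. The
proof shares its induction with \cite{zjt}, and like the theorem itself it
concerns formal series. The earlier argument rests on two symplecticity
calculations, one for the variational equation of the exact flow and one for the
perturbed Jacobian. Here both are replaced by the single use of the product rule
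in \eqref{eq:loop}. Green's formula on a triangle does the work of the
Integrability Lemma, and no separate base case is needed.

\begin{thebibliography}{99}

\bibitem{arnold} V.~I. Arnold.
\emph{Mathematical Methods of Classical Mechanics}. Springer, 2nd edition, 1989.

\bibitem{bb} W.~Barham and J.~W. Burby.
Diagnosing symplecticity in simulations of high-dimensional Hamiltonian systems.
arXiv:2512.13951, 2025.

\bibitem{bg} G.~Benettin and A.~Giorgilli.
On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with
application to symplectic integration algorithms.
\emph{J. Stat. Phys.}, 74:1117--1143, 1994.

\bibitem{chv} P.~Chartier, E.~Hairer, and G.~Vilmart.
Numerical integrators based on modified differential equations.
\emph{Math. Comp.}, 76:1941--1953, 2007.

\bibitem{david} M.~David and F.~M\'ehats.
Symplectic learning for Hamiltonian neural networks.
\emph{J. Comput. Phys.}, 494:112495, 2023.

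\bibitem{greydanus} S.~Greydanus, M.~Dzamba, and J.~Yosinski.
Hamiltonian neural networks.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{hlw} E.~Hairer, C.~Lubich, and G.~Wanner.
\emph{Geometric Numerical Integration}. Springer, 2nd edition, 2006.

\bibitem{hu} J.~Hu, D.~Mart\'in de Diego, J.-P. Ortega, and M.~Vaquero.
Learning Hamiltonians from trajectory data with kernel methods.
arXiv:2610.17835, 2026.

\bibitem{ma} R.~I. McLachlan and P.~Atela.
The accuracy of symplectic integrators.
\emph{Nonlinearity}, 5:541--562, 1992.

\bibitem{offen} C.~Offen and S.~Ober-Bl\"obaum.
Symplectic integration of learned Hamiltonian systems.
\emph{Chaos}, 32:013122, 2022.

\bibitem{reich} S.~Reich.
Backward error analysis for numerical integrators.
\emph{SIAM J. Numer. Anal.}, 36:1549--1570, 1999.

\bibitem{tang} Y.-F. Tang.
Formal energy of a symplectic scheme for Hamiltonian systems and its
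applications~(I). \emph{Comput. Math. Appl.}, 27:31--39, 1994.

\bibitem{zjt} A.~Zhu, P.~Jin, and Y.~Tang.
Deep Hamiltonian networks based on symplectic integrators.
arXiv:2004.13830, 2020.

\bibitem{imde} A.~Zhu, P.~Jin, B.~Zhu, and Y.~Tang.
Inverse modified differential equations for discovery of dynamics.
arXiv:2009.01058, 2020.

\bibitem{node} A.~Zhu, P.~Jin, B.~Zhu, and Y.~Tang.
On numerical integration in neural ordinary differential equations.
In \emph{International Conference on Machine Learning}, 2022.

\end{thebibliography}

\end{document}
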